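# The Optimal Cost of Multilevel Approximate Bayesian Computation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article concerns approximate Bayesian computation (ABC) for mixing state-space models whose transitions and observations can only be simulated. There are $n$ observations in $\mathbb R^d$, and the observation density has smoothness $s>0$. We give a multilevel method that attains mean square error $\varepsilon^2$ at cost $\mathcal O((\sqrt n/\varepsilon)^{2+d/s})$ for bounded functions of the path, and at cost $\mathcal O((n/\varepsilon)^{2+d/s})$ for additive functionals. Both orders are optimal among all algorithms, jointly in $n$ and $\varepsilon$. For bounded functions, methods that use only the finest tolerance lose a logarithmic factor. The cost $\mathcal O(\varepsilon^{-2})$ asserted by Jasra, Jo, Nott, Shoemaker and Tempone rests on an incorrect estimate and is unattainable in general. For their homogeneous model, we determine how long the data record must be for that rate to hold.

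## 1 Introduction

We study the cost of Bayesian inference when the model can be simulated but its likelihood cannot be evaluated. ABC deals with such models by comparing simulated data with the observations, up to a tolerance $\epsilon$. A smaller tolerance reduces the bias and makes matches rarer. For a twice differentiable model with data in $\mathbb R^d$, rejection ABC therefore takes order $\varepsilon^{-2-d/2}$ simulations to reach mean square error (MSE) $\varepsilon^2$ [1].

Multilevel Monte Carlo [5] seeks to move most of the work to coarse approximations. Jasra, Jo, Nott, Shoemaker and Tempone [9] apply it to a sequence of ABC tolerances, using sequential Monte Carlo (SMC). Their main conclusion is that, for a given MSE, this is cheaper than independent sampling at the finest tolerance. For their state-space example they obtain the cost $\mathcal O(\varepsilon^{-2})$, with constants that depend on $n$.

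Two questions remain. The first is what the correct cost is, because the key estimate of [9] is false (Section 2.2). The second is how multilevel ABC compares with all other methods, rather than with rejection sampling alone. We answer both.

- We construct a sampler in which the tolerance grows with the look-ahead lag. It produces independent paths at the order of cost that [9] gives for one Gibbs sweep. It needs no transition density and no assumption on an MCMC kernel.
- We prove that its cost is optimal up to a constant, uniformly in $n$ and $\varepsilon$, for sampling and for two classes of expectations.
- We prove that, for sampling and for bounded functions, every method confined to the finest tolerance is more expensive by a factor of order at least $\min\{n,\log(n/\varepsilon)\}$.
- For the homogeneous model of [9], we find the optimal number of simulated observations for typical data.

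For $n=1$ the exponent $2+d/s$ is the classical nonparametric one [18]. Calvet and Czellar [3] obtain nonparametric rates for ABC filtering. The closest smoothing result is that of Martin et al. [15]. They bound the bias of additive functionals by $\mathcal O(n\epsilon)$ and analyse a particle method that evaluates the transition density. The perfect path sampler of [10] has cost quadratic in $n$, as do, up to logarithms, the backtracking samplers discussed in [6]. Other multilevel and multifidelity ABC schemes appear in [17, 19]. Methods that control the simulator's random seeds, such as [16], use a stronger form of access than is allowed here.

Several ingredients are borrowed. These are higher-order kernels and two-point lower bounds [18], look-ahead sampling [13], the use of lags as levels [7], and Bernoulli factories [8, 10]. One lower bound uses broadcasting on trees [4] and the fact that external fields weaken correlations there [2]. Section 4.1 uses product-form particle estimates [12, 14] and the recycling of simulations across observations [11].

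Section 2 sets up the problem and revisits [9]. Section 3 presents the method and the main results. Section 4 treats two examples, and Section 5 discusses limitations. All proofs are in the appendix.

## 2 Multilevel ABC

### 2.1 ABC Approximation

Let $\mathsf W$ be a measurable space with a fixed point $w_0$. For $1\le i\le n$, let $h_i$ be a Markov kernel on $\mathsf W$ and let $g_i(\cdot|w)$ be a probability density on $\mathbb R^d$, jointly measurable. Given data $y_{1:n}$, put $F_i(w)=g_i(y_i|w)$. The posterior is
$$
\eta_\infty(dw_{1:n})\propto\prod_{i=1}^n h_i(w_{i-1},dw_i)F_i(w_i).\tag{1}
$$
The case $n=1$ is the generic ABC problem, with parameter $w_1$ and prior $h_1(w_0,\cdot)$. We write $|\cdot|$ for the maximum norm. Fix an integer $r\ge1$ and numbers $s>0$ and $\kappa,H\ge1$.

**(A1)** For $0\le i\le n-r$ and all $w,w'$,
$$(h_{i+1}\cdots h_{i+r})(w,\cdot)\le\kappa\,(h_{i+1}\cdots h_{i+r})(w',\cdot).$$

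**(A2)** For all $i$ and $w$, we have $F_i(w)\ge1/H$ and $g_i(y_i+v|w)\le H$ for $|v|\le1$. There is also a polynomial $P_{i,w}$ of degree less than $s$ with
$$|g_i(y_i+v|w)-P_{i,w}(v)|\le H|v|^s\qquad(|v|\le1).$$

The assumptions of [15], which are adopted in [9], imply (A1–2) with $r=s=1$. Throughout, $C$ and $c$ are positive constants that depend only on $d,s,r,\kappa,H$.

An algorithm is given $n,\varepsilon,\mathsf W,w_0$, the data and these five constants. In one *call* it chooses $i$ and $w$ and receives a fresh draw from $h_i(w,\cdot)$ or from $g_i(\cdot|w)$. Its choices and its stopping rule may be adaptive and randomized. Its *cost* is the supremum, over models satisfying (A1–2), of the expected number of calls. We consider three tasks, each to be solved for every such model.

- **(T1)** Output a path whose law is within $\varepsilon$ of $\eta_\infty$ in total variation.
- **(T2)** Given a measurable $\varphi:\mathsf W^n\to[-1,1]$, estimate $\eta_\infty(\varphi)$ with MSE at most $\varepsilon^2$.
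- **(T3)** Do the same for $\varphi(w_{1:n})=\sum_i\vartheta_i(w_i)$, where $|\vartheta_i|\le1$.

Let $p_k$ be the orthonormal Legendre polynomials on $[-1,1]$, and set
$$K^{(S)}(v)=\mathbf 1\{|v|\le1\}\prod_{j=1}^d\sum_{k=0}^S p_k(0)p_k(v_j).$$
Then $\int K^{(S)}P=P(0)$ for every polynomial $P$ of degree at most $S$. With $K=K^{(\lceil s\rceil-1)}$, define for $l\ge0$
$$
\epsilon_l=(2^{l+1}H^2\|K\|_1)^{-1/s},\qquad K_l(v)=\epsilon_l^{-d}K(v/\epsilon_l),\qquad F_i^l(w)=\int K_l(v)\,g_i(y_i+v|w)\,dv.
$$
By (A2), $|F_i^l-F_i|\le H\|K\|_1\epsilon_l^s\le2^{-l-1}F_i$. Thus $F_i^l$ is positive even when $K$ is signed, and
$$
|\log(F_i^l/F_i)|\le2^{-l}.\tag{2}
$$
The ABC posterior $\eta_l$ is (1) with $F_i^l$ in place of $F_i$.

### 2.2 ML Methods

In [9], the whole data vector $y\in\mathbb R^{nd}$ is compared with pseudo-data $u$ through the Cauchy kernels
$$\mathsf K_l(u)=\prod_{j=1}^{nd}\big(1+M^{2l}(y^{(j)}-u^{(j)})^2\big)^{-1},$$
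where $M>1$ and superscripts denote coordinates. Let $\bar f$ be the prior predictive density, $Z_l=\int\mathsf K_l\bar f$ and $G_{l-1}=\mathsf K_l/\mathsf K_{l-1}$. Proposition 3.1 of [9] asserts that $\|(Z_{l-1}/Z_l)G_{l-1}-1\|_\infty=\mathcal O(M^{-2l})$, and the cost $\mathcal O(\varepsilon^{-2})$ is deduced from this.

**Proposition 2.1.** *Suppose that $\bar f$ is bounded, and is continuous and positive at $y$. Then*
$$\liminf_{l\to\infty}\Big\|\frac{Z_{l-1}}{Z_l}G_{l-1}-1\Big\|_\infty\ge M^{nd}-1.$$

The argument in [9] bounds $(y-u)^2$ below by a positive constant, which fails near $u=y$. Theorems 3.5 and 4.1 show that no other argument or algorithm can restore the claimed cost uniformly over (A1–2). We therefore use the levels in a different way.

## 3 Multilevel Look-Ahead Sampling for ABC

### 3.1 Approach

We draw the states in order. To draw $w_i$ correctly one must explore the future, and distant times are visited more often than near ones. We arrange that the number of visits grows only polynomially in the lag. The influence of an observation on $w_i$ decays geometrically in the lag, so its tolerance may grow geometrically. The total cost is then dominated by the first few lags.

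Call a measurable function $\mathsf W\to[1/(eH),eH]$ a *potential*. The functions $F_i$, $F_i^l$ and $1$ are potentials. For potentials $U_j$, integers $0\le a<b\le n$ and $w_a=w$, define
$$
P_{a,b}(w,dw_{a+1:b})=\frac1{\beta_{a,b}(w)}\prod_{j=a+1}^b h_j(w_{j-1},dw_j)U_j(w_j),
$$
where $\beta_{a,b}(w)$ is the normalizing constant, and put $\beta_{b,b}=1$. Set
$$\Lambda=\kappa(eH)^{2r},\qquad B=r\lceil2\Lambda^2\rceil,\qquad\operatorname{osc}f=\sup f-\inf f.$$
The following stability estimates are standard.

**Lemma 3.1.** *Assume (A1). Then $\beta_{a,b}(w)\le\Lambda\beta_{a,b}(w')$ for all $w,w'$. Under $P_{a,b}$ the path is Markov, and for $a\le i\le j\le b$ and bounded $f$,*
$$\operatorname{osc}\mathbb E[f(W_j)|W_i=\cdot\,]\le4^{-\lfloor(j-i)/B\rfloor}\operatorname{osc}f.$$

**The sampler.** Fix $L\ge0$ and set $W_0=w_0$. For $i=1,\dots,n$:

1. Put $b=\min\{n,\ i-1+B(L+1)\}$ and $U_{i+k}=F_{i+k}^{L-\lfloor k/B\rfloor}$ for $0\le k\le b-i$.
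2. Draw a path from $P_{i-1,b}(W_{i-1},\cdot)$, and keep only its first coordinate as $W_i$.

Let $\widehat\eta_L$ be the law of $W_{1:n}$. Step 2 is carried out exactly by means of coins. A *$p$-coin* is a source of independent Bernoulli$(p)$ variables, where $p$ need not be known.

**Lemma 3.2.** *(a) Suppose $p_2\ge1/(4\Lambda^4)$ and $p_1\le\Lambda p_2$. A $p_1/(2\Lambda p_2)$-coin can be flipped using at most $C$ flips of a $p_1$-coin and a $p_2$-coin, in expectation.*

*(b) Under (A2), an $F_i^l(w)/(2eH)$-coin can be flipped using at most $C\|K_l\|_1\|K_l\|_\infty$ calls, in expectation.*

To an interval $(a,b]$ we attach two routines. $\mathrm{Draw}_{a,b}(w)$ samples $P_{a,b}(w,\cdot)$. $\mathrm{Flip}_{a,b}(w)$ flips a coin of probability
$$q_{a,b}(w)=\frac{\beta_{a,b}(w)}{2\Lambda\beta_{a,b}(w_0)}\in\Big[\frac1{2\Lambda^2},\frac12\Big].$$

*One time point, $b=a+1$.* A trial draws $w'\sim h_b(w,\cdot)$ and succeeds with probability $U_b(w')/(2eH)$, using Lemma 3.2(b). Draw repeats trials until one succeeds. Let $\tilde q(w)$ be the success probability of a trial.

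*An interval split at $m$, with $a<m<b$.* A trial runs $\mathrm{Draw}_{a,m}(w)$ and succeeds if $\mathrm{Flip}_{m,b}(w_m)$ shows heads. Draw repeats trials until one succeeds, and then appends $\mathrm{Draw}_{m,b}(w_m)$. Let $\tilde q(w)$ be the probability that a trial succeeds and that an independent $\mathrm{Flip}_{a,m}(w)$ shows heads.

In both cases Draw is a rejection sampler for $P_{a,b}$. Also $\tilde q$ is a constant multiple of $\beta_{a,b}$, and $\tilde q\ge1/(4\Lambda^4)$. We therefore obtain Flip from Lemma 3.2(a), with $p_1=\tilde q(w)$ and $p_2=\tilde q(w_0)$.

It remains to choose the splits. Put lag $k$ in group $t$ if $2^t\le k+1<2^{t+1}$. Split off group 0, then group 1, and so on, and bisect repeatedly within each group. In the resulting binary tree, lag $k$ has depth at most $2\log_2(k+1)+1$.

### 3.2 Analysis

**Proposition 3.3.** *Assume (A1–2), and let $\delta_L=4B\log(eH)2^{-L}$. Let $Q_i$ and $\widehat Q_i$ be the transition kernels of $\eta_\infty$ and $\widehat\eta_L$. For all $i$ and $w$,*
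$$\Big|\log\frac{d\widehat Q_i(w,\cdot)}{dQ_i(w,\cdot)}\Big|\le\delta_L.\tag{3}$$
*One draw from $\widehat\eta_L$ takes at most $Cn\epsilon_L^{-d}$ calls in expectation.*

Define
$$
\mathcal C_1=n\Big(\frac{\sqrt n}\varepsilon\Big)^{d/s},\qquad
\mathcal C_2=\Big(\frac{\sqrt n}\varepsilon\Big)^{2+d/s},\qquad
\mathcal C_3=\Big(\frac n\varepsilon\Big)^{2+d/s}.
$$
The next two theorems form our main result.

**Theorem 3.4.** *For all $n\ge1$, $\varepsilon\in(0,1]$ and $j\in\{1,2,3\}$, task (T$j$) is solved at cost at most $C\,\mathcal C_j$ by independent draws from $\widehat\eta_L$, for a suitable $L$.*

**Theorem 3.5.** *There is $H_0=H_0(d,s)$ such that the following holds for $H\ge H_0$, $n\ge1$, $\varepsilon\le2^{-13}$ and any data. Every algorithm for (T$j$) has cost at least $c\,\mathcal C_j$, even if it is told the kernels $h_i$.*

For comparison, fix $n$ and let $s\le2$. Rejection sampling from $\eta_L$ then costs order $\varepsilon^{-2-nd/s}$, while the optimal cost is of order $\varepsilon^{-2-d/s}$. So the improvement over independent sampling sought in [9] is available for every $n\ge2$. For $n=1$ there is no improvement in the worst-case order.

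We next ask whether several levels are needed. Let $\alpha:\mathbb R^d\to[0,1]$ be integrable. Call an algorithm *single-level with tolerance $\epsilon$* if each draw $v$ from $g_i$ is accepted with probability $\alpha((v-y_i)/\epsilon)$, and the value $v$ is disclosed only on acceptance. The tolerance may depend on $n$ and $\varepsilon$. This covers simulation-only rejection, SMC and MCMC schemes based on one kernel supported in $[-\epsilon,\epsilon]^d$, signed or not. It also covers acceptance by the Cauchy kernel.

**Theorem 3.6.** *Let $\kappa\ge3$, $H\ge H_0$ and $\varepsilon\le2^{-13}$. A single-level algorithm with tolerance $\epsilon$ that solves (T1) has cost at least*
$$c\,\|\alpha\|_1^{-1}\,n\,\epsilon^{-d}\min\{n,\log(n/\varepsilon)\}.$$
*For (T2), the cost is at least $\varepsilon^{-2}$ times this quantity. If $\alpha$ is the indicator of $[-1,1]^d$ and only the accept/reject decisions are used, then either task forces $\epsilon\le C(\varepsilon/\sqrt n)^{1/s}$.*

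For these two tasks, the finest tolerance in Theorem 3.4 has order $(\varepsilon/\sqrt n)^{1/s}$. Every single-level algorithm at that tolerance is thus more expensive than the multilevel sampler by a factor of order at least $\min\{n,\log(n/\varepsilon)\}$. For plain accept/reject schemes, no choice of tolerance avoids this loss.

## 4 Examples

### 4.1 Homogeneous State-Space Model

The example in [9] has more structure. The observation density does not depend on time, and the Gibbs sampler evaluates the transition density. In this subsection suppose accordingly that $g_i=g$. Suppose also that the $h_i$ have known densities, with values in $[\kappa^{-1/2},\kappa^{1/2}]$, relative to a known probability measure $\lambda$. Only draws from $g$ are counted.

A pseudo-observation that misses $y_i$ may now be used for another data point. Take $L$ as in the proof of Theorem 3.4 for (T3), so that $\epsilon_L\asymp(\varepsilon/n)^{1/s}$. Set
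$$D=\#\{(i,j):|y_i-y_j|\le2\epsilon_L\}.$$

**Theorem 4.1.** *Assume (A2). Consider estimating an additive functional as in (T3) to within $\varepsilon\le1$, with probability at least $9/10$.*

*(a) This can be done at cost at most $CD\varepsilon^{-2}(n/\varepsilon)^{d/s}$.*

*(b) Let $H\ge H_0$ and $\varepsilon\le2^{-13}$. For any data in $[-1,1]^d$, every algorithm has cost at least*
$$c\,n\varepsilon^{-2}\big\{n+(n/\varepsilon)^{d/s}\big\}.$$

The bounds match whenever $D=\mathcal O(n+n^2\epsilon_L^d)$. This is the typical case: if the data come from a model with $g\le H$, then $\mathbb E D\le n+Hn^2(4\epsilon_L)^d$. For such data, the Monte Carlo order $n^2\varepsilon^{-2}$ is attainable exactly when $n\gtrsim(n/\varepsilon)^{d/s}$.

### 4.2 Gaussian and Stable Observations

The experiments in [9] use Gaussian noise and stable noise of index $1.75$. Such densities are positive and extend to entire functions. If the data, locations and log-scales are bounded, their Taylor polynomials satisfy the hypothesis below.

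**Corollary 4.2.** *Assume (A1–2). Suppose that for some $\varrho<1$ and all $i,w,S$, the function $g_i(y_i+\cdot\,|w)$ is within $H\varrho^S$ of a polynomial of degree at most $S$, uniformly on $[-1,1]^d$. Then (T1), (T2) and (T3) can be solved at costs of order $n$, $n\varepsilon^{-2}$ and $n^2\varepsilon^{-2}$ respectively, each multiplied by a fixed power of $\log(2n/\varepsilon)$. The constants now also depend on $\varrho$.*

## 5 Summary

We have found the optimal order of the simulation cost of ABC for mixing state-space models, jointly in the horizon and the accuracy. It is attained by assigning tolerances to look-ahead lags.

The results concern orders of growth. The constants produced by the Bernoulli factories are large, and we make no claim of practical efficiency. The sampler must know the constants in (A1–2). These assumptions exclude the unbounded latent processes used in the experiments of [9], and they exclude unknown static parameters over a long horizon. Whether (T3) also requires several levels when the transitions can only be simulated is left open.

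## Appendix A. Proofs of Proposition 2.1 and Lemmas 3.1–3.2

*Proof of Proposition 2.1.* Substitute $u=y+M^{-l}t$. Dominated convergence gives $M^{lnd}Z_l\to\pi^{nd}\bar f(y)$, so $Z_{l-1}/Z_l\to M^{nd}$. The function $G_{l-1}$ is continuous and equals 1 at $y$. ∎

*Proof of Lemma 3.1.* Let $\Gamma_j$ be the composition of the $r$ kernels $h_t(w,dw')U_t(w')$, $j<t\le j+r$. It lies between $(eH)^{-r}$ and $(eH)^r$ times $h_{j+1}\cdots h_{j+r}$. Hence $\Gamma_j(w,\cdot)\le\Lambda\Gamma_j(w',\cdot)$.

If $b-a\ge r$, the first claim follows from $\beta_{a,b}=\Gamma_a\beta_{a+r,b}$. Otherwise it follows from the bounds on the potentials.

Under $P_{a,b}$ the path is Markov with kernels $h_j(w,dw')U_j(w')\beta_{j,b}(w')/\beta_{j-1,b}(w)$. Its $r$-step kernels are $\Gamma_j(w,dw')\beta_{j+r,b}(w')/\beta_{j,b}(w)$. For two starting points these differ by a factor of at most $\Lambda^2$, so they contract oscillations by $1-\Lambda^{-2}$. Finally, $(1-\Lambda^{-2})^{B/r}\le e^{-2}<1/4$. ∎

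*Proof of Lemma 3.2.* We use Theorem 1 of Huber [8]. For known $\theta>1$ and $\gamma\in(0,1)$ with $\theta p\le1-\gamma$, it turns a $p$-coin into a $\theta p$-coin using at most $9.5\,\theta/\gamma$ flips in expectation. For $\theta\le1$, one flip suffices. We call either operation *scaling*.

(a) We follow [10, Proposition 1]. Put $\gamma=1/(4\Lambda^4)$. Scaling gives a coin of probability $x=(1-p_2)/(1-\gamma/2)\le1-\gamma/2$. Flip it $N$ times, where $\mathbb P(N=k)=(\gamma/2)(1-\gamma/2)^k$ for $k\ge0$, and flip the $p_1$-coin once. All flips show heads with probability $\gamma p_1/(2p_2)$. Scaling this coin by $1/(\gamma\Lambda)$ gives $p_1/(2\Lambda p_2)\le1/2$. Each stage uses a bounded expected number of flips.

(b) Let $I_\pm=\int K_l^\pm(v)g_i(y_i+v|w)dv$, where $K_l^\pm$ are the positive and negative parts. Note that $I_\pm\le H\|K_l\|_1$ and $1\le\|K_l\|_1\le2^d\|K_l\|_\infty$. One call gives an $I_\pm/\|K_l\|_\infty$-coin. We then take three steps.

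1. Scale to $p_\pm=I_\pm/(2H\|K_l\|_1)\le1/2$. This takes at most $C\|K_l\|_\infty/\|K_l\|_1$ calls in expectation.
2. By (2), $p_+-p_-\ge1/(2eH^2\|K_l\|_1)$. A fair mixture gives a $(1-p_++p_-)/2$-coin. Scaling it by 2 and taking the complement gives a $(p_+-p_-)$-coin, with at most $C\|K_l\|_1$ expected flips.
3. Scale by $\|K_l\|_1/e$ to obtain $F_i^l(w)/(2eH)\le1/2$. This takes at most $C\|K_l\|_1$ expected flips.

By Wald's identity the three bounds multiply. ∎

## Appendix B. Proofs of Proposition 3.3 and Theorem 3.4

*Proof of Proposition 3.3.*

**Accuracy.** Fix $i$, and extend the potentials of step $i$ by $U_j=1$ for $j>b$. This does not change the law of the first coordinate. By (2) and $|\log F_j|\le\log H$,
$$|\log(U_j/F_j)|\le\log(eH)\,2^{\lfloor(j-i)/B\rfloor-L}\qquad(i\le j\le n).\tag{4}$$
For $t\in[0,1]$, the functions $U_j^t=F_j^{1-t}U_j^{\,t}$ are potentials. (On the left, $t$ is an index; on the right, it is an exponent.) Write $\beta^t$ and $\mathbb E^t$ for the associated objects, and put $R_t=U_i^t\beta_{i,n}^t$. Then $Q_i(w,\cdot)$ and $\widehat Q_i(w,\cdot)$ have densities proportional to $R_0$ and $R_1$ relative to $h_i(w,\cdot)$. Differentiation gives
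$$\partial_t\log R_t(w')=\sum_{j=i}^n\mathbb E^t\big[\log(U_j/F_j)(W_j)\,\big|\,W_i=w'\big].$$
By Lemma 3.1 and (4),
$$\operatorname{osc}\log(R_1/R_0)\le\sum_{q\ge0}B\,4^{-q}\cdot2\log(eH)\,2^{q-L}=\delta_L.$$
The log-density of one probability measure relative to another has infimum at most 0 and supremum at least 0. This proves (3).

The choice $U_j=F_j^L$ also satisfies (4). Hence (3) holds for the kernels of $\eta_L$ as well.

**Cost.** For a node $I$ of the tree, let $T(I)$ be the largest expected number of calls made by either routine, over all inputs. Trials succeed with probability at least $1/(2\Lambda^2)$. By Lemma 3.2 and Wald's identity, there is a constant $A\ge1$ with the following two properties. If $I$ has children $I'$ and $I''$, then $T(I)\le A\{T(I')+T(I'')\}$. If $I$ is a leaf at level $l$, then $T(I)\le A\|K_l\|_1\|K_l\|_\infty$.

Put $p=2\log_2A$. By the depth bound, lag $k$ receives a weight of at most $A^2(k+1)^p$. Grouping the lags by $q=\lfloor k/B\rfloor$, one step of the sampler costs at most
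$$C\sum_{q=0}^L(q+1)^p\,\|K_{L-q}\|_1\|K_{L-q}\|_\infty.\tag{5}$$
This is at most $C\epsilon_L^{-d}\sum_{q\ge0}(q+1)^p2^{-qd/s}\le C\epsilon_L^{-d}$. ∎

*Proof of Theorem 3.4.* Suppose $\delta_L\le1$. By (3), each transition has Kullback–Leibler (KL) divergence at most $(e^{\delta_L}-1)^2\le4\delta_L^2$. The chain rule and Pinsker's inequality give
$$\|\widehat\eta_L-\eta_\infty\|_{\mathrm{TV}}\le\sqrt{2n}\,\delta_L.$$
Take the least $L$ with $\delta_L\le\varepsilon/(4\sqrt n)$. One draw solves (T1). The average of $\varphi$ over $\lceil2\varepsilon^{-2}\rceil$ draws solves (T2), since its squared bias and its variance are each at most $\varepsilon^2/2$. As $\epsilon_L^{-d}\le C(\sqrt n/\varepsilon)^{d/s}$, the costs are as stated.

For (T3), let $\Psi_i(w)=\sum_{j\ge i}\mathbb E_{\eta_\infty}[\vartheta_j(W_j)|W_i=w]$. Lemma 3.1 gives $\operatorname{osc}\Psi_i\le3B$. For every path,
$$\varphi(W_{1:n})-\eta_\infty(\varphi)=\sum_{i=1}^n\{\Psi_i(W_i)-\widehat Q_i\Psi_i(W_{i-1})\}+\sum_{i=1}^n(\widehat Q_i-Q_i)\Psi_i(W_{i-1}).$$
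Under $\widehat\eta_L$, the first sum is a centred martingale with variance at most $9B^2n$. By (3), the second is at most $6Bn\delta_L$ in absolute value. The average over $N$ draws thus has root MSE at most $3B\sqrt{n/N}+6Bn\delta_L$.

Take $N=\lceil36B^2n\varepsilon^{-2}\rceil$ and the least $L$ with $12Bn\delta_L\le\varepsilon$. The cost is at most $CNn\epsilon_L^{-d}\le C\,\mathcal C_3$. ∎

For this last choice of $L$, the same decomposition applied to $\eta_L$ gives
$$|\eta_L(\varphi)-\eta_\infty(\varphi)|\le\varepsilon/2.\tag{6}$$

## Appendix C. Proof of Theorem 3.5

**A testing bound.** Consider two hypotheses $\tau=\pm1$, each a model or a mixture of models, under which $\tau\eta_\infty(\varphi)\ge4\varepsilon$.

If $|\varphi|\le1$ and an algorithm solves (T1), the two means of $\varphi$ at its output differ by at least $4\varepsilon$. The two output laws are then at total variation distance at least $2\varepsilon$. For (T2), (T3) and the task of Theorem 4.1, the estimate has sign $\tau$ with probability at least $9/10$. The distance is then at least $4/5$.

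Suppose that, given the past, the two laws of each answer have KL divergence at most $\mathcal I$. For an algorithm of cost $T$, the chain rule bounds the divergence of the two records by $T\mathcal I$. Pinsker's inequality then yields
$$T\ge8\varepsilon^2/\mathcal I\quad\text{for (T1)},\qquad T\ge1/\mathcal I\quad\text{for estimation}.\tag{7}$$

**A test function.** Let $\sigma_1,\dots,\sigma_N$ be independent signs with mean $\mu$, where $0\le\mu\sqrt N\le1/2$. Then
$$\mathbb E\sin\Big(N^{-1/2}\sum_j\sigma_j\Big)\ge\mu\sqrt N/8.\tag{8}$$
Indeed, with $t=N^{-1/2}$, the left side is the imaginary part of $(\cos t+\mathrm i\mu\sin t)^N$. The modulus of this number is at least $(1-t^2/2)^N\ge1/2$. Its argument $N\arctan(\mu\tan t)$ lies in $[\mu\sqrt N/2,\,1]$, and $\sin x\ge x/2$ on $[0,1]$.

**Perturbations.** Fix a smooth $\chi\ge0$, supported in $[-1,1]^d$, with $\sum_{z\in\mathbb Z^d}\chi(\cdot-z)=1$. For $\omega\in(0,1]$ consider finite sums
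$$\psi(v)=\sum_zc_z\,\chi(v/\omega-z),\qquad c_z\in\{-1,0,1\},\qquad\sum_zc_z=0.\tag{9}$$
Then $|\psi|\le1$, $\int\psi=0$ and $\int\psi^2\le\omega^d\,\#\{z:c_z\ne0\}$.

Derivatives of $\psi$ of order $j$ are $\mathcal O(\omega^{-j})$. Put $S=\lceil s\rceil$. At any point, the Taylor remainder of degree $S-1$ at displacement $v$ is at most a constant times
$$\min\{(|v|/\omega)^S,(|v|/\omega)^{S-1}\}\le(|v|/\omega)^s.$$
The constant depends only on $d$ and $s$.

Let $g^0$ be the uniform density on $[-8,8]^d$, which will always contain the support of $\psi$. For $0<\delta\le1/2$ and $\omega=\delta^{1/s}$, the densities $g^0(1\pm\delta\psi)$ satisfy (A2) at every point of $[-1,1]^d$, with a constant $H_0(d,s)\ge2\cdot16^d$. Their KL divergence is at most their $\chi^2$ divergence, which is at most $8\delta^2\int\psi^2$.

**The two models.** Take $\omega=\delta^{1/s}$, $c_0=1$, $c_{e_1}=-1$ and all other coefficients zero, so that $\psi(0)=1$. Let $\mathsf W=\{-1,1\}$, let every $h_i$ be uniform, and set
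$$g_i(y_i+v|w)=g^0(v)\{1+\tau w\delta\psi(v)\}.$$
Under the posterior, the $w_i$ are independent with mean $\tau\delta$. Transition calls carry no information, so we may take $\mathcal I=16\delta^{2+d/s}$.

For (T1) and (T2), take $\delta=32\varepsilon/\sqrt n$ and $\varphi=\sin(n^{-1/2}\sum_iw_i)$, and use (8). For (T3), take $\delta=4\varepsilon/n$ and $\varphi=\sum_iw_i$. In each case $\tau\eta_\infty(\varphi)\ge4\varepsilon$, and (7) gives the result. ∎

## Appendix D. Proof of Theorem 3.6

We begin with the last assertion. In the two models above, $\psi$ is supported in $[-2\omega,2\omega]^d$ and integrates to zero. If $\epsilon\ge2\omega$, the acceptance probabilities do not depend on $\tau$, and neither task can be solved. Hence $\epsilon<2(32\varepsilon/\sqrt n)^{1/s}$.

For the main assertion, we build models in which the state at the start of a block is influenced equally by every observation in the block.

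**The models.** Set
$$\ell=\min\big\{n,\lfloor\tfrac13\log_2(\sqrt n/\varepsilon)\rfloor\big\},\qquad N=\lfloor n/\ell\rfloor,\qquad\delta=\frac{64\varepsilon}{\ell\sqrt N},\qquad u=2^\ell\delta.$$
Since $N\ge n/(2\ell)$ and $\varepsilon\le2^{-13}$,
$$\delta^2\le\frac{2^{13}\varepsilon^2}{\ell n},\qquad 8^\ell\delta^2\le1,\qquad u^3\le\delta\le1.\tag{10}$$
Divide the first $N\ell$ times into $N$ blocks of length $\ell$. At the remaining times, use uniform transitions and the density $g^0(\cdot-y_i)$.

Let $\mathsf W=\{\pm1,\dots,\pm J\}$, with $J$ large. Call a pair $(i,j)$ with $1\le j\le J$ a *vertex*. Put $x_{i,j}=\tau$ if $i$ starts a block. Let all other $x_{i,j}$ be independent uniform signs, unknown to the algorithm. The label of state $w$ at time $i$ is
$$\xi_i(w)=\operatorname{sgn}(w)\,x_{i,|w|}.$$
At the start of a block, $h_i$ is uniform. At the other times in a block,
$$h_i(w,\{w'\})=\frac{1+\frac12\xi_{i-1}(w)\xi_i(w')}{2J}.$$

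In (9) take $\omega=1$, with $c_z=1$ for $|z|\le1$ and $c_z=-1$ for $|z-3e_1|\le1$. Then $\psi=1$ on $[-1,1]^d$. If time $i$ is at position $k\in\{0,\dots,\ell-1\}$ in its block, set
$$g_i(y_i+v|w)=g^0(v)\{1+2^k\delta\,\xi_i(w)\psi(v)\}.$$
Here $2^k\delta\le1/2$. For every array $x$, this model satisfies (A1) with $\kappa=3$ and (A2) with $H_0$. Hypothesis $\tau$ is the mixture over $x$.

**The posteriors.** Fix $x$. The blocks are independent. Under the prior, the labels in a block form a chain $\xi_0,\dots,\xi_{\ell-1}$ with $\xi_0$ uniform and with independent products $\xi_{k-1}\xi_k$ of mean $1/2$. So $\mathbb E\xi_0\xi_k=2^{-k}$, products of an odd number of labels have mean zero, and products of an even number have mean in $[0,1]$.

The posterior mean of $\xi_0$ is
$$\mu=\frac{\mathbb E\big[\xi_0\prod_k(1+2^k\delta\xi_k)\big]}{\mathbb E\big[\prod_k(1+2^k\delta\xi_k)\big]}.$$
On expanding the products, the numerator lies in $[\ell\delta,\ \ell\delta+\sinh u-u]$ and the denominator in $[1,\cosh u]$. By (10), $\ell\delta/2\le\mu\le2\ell\delta$. Thus $32\varepsilon\le\mu\sqrt N\le128\varepsilon$.

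At a block start, $\operatorname{sgn}(w_i)=\tau\xi_i(w_i)$. Let $\varphi=\sin(N^{-1/2}\sum\operatorname{sgn}w_i)$, with the sum over block starts. By (8), $\tau\eta_\infty(\varphi)\ge4\varepsilon$.

**Transition calls.** Consider an algorithm of cost $T<\infty$. Interrupt it after $t$ calls. Interrupt it also, without disclosing the answer, if a transition call returns a state whose vertex has already appeared as an input or output.

In a transition call, $|w'|$ is uniform and independent of $x$ and of the past. An interruption therefore has probability at most $T/t+2t^2/J$. If the returned vertex is new, then $\operatorname{sgn}(w')$ is uniform under both hypotheses. So transition calls contribute no KL divergence to the interrupted record.

**The conditional law of $x$.** Join the input and output vertices of each transition call within a block. Before interruption each vertex has at most one parent, so this graph is a forest. A block-start vertex can only be a root.

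Given the record, the law of $x$ is proportional to a product of edge factors $1\pm\frac12xx'$, where $x,x'$ are the signs at the two ends, and of positive single-vertex factors from observation calls. These factors are the same under both hypotheses. Only the values at block-start roots differ.

Take an observation call at a vertex in position $k$. If its root is not at a block start, its sign has the same conditional law under both hypotheses. Otherwise it is joined to its root by $k$ edges. Along these edges the signs form a Markov chain started at $\tau$, with transitions proportional to
$$(1\pm\tfrac12xx')(1+bx').$$
Here $b\in(-1,1)$ comes from summing over the subtree below the child, and does not depend on $\tau$. The affine map $x\mapsto\mathbb E[x'|x]$ has slope of absolute value
$$\frac{1-b^2}{2(1-b^2/4)}\le\frac12.$$
This is the monotonicity in the external field used in [2]. It follows that the two conditional means of the queried label differ by at most $2\cdot2^{-k}$.

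**Observation calls.** The two predictive densities $g_\pm$ of the pseudo-observation therefore satisfy $|g_+-g_-|\le4\delta g_-$. Let $a_\pm$ be the acceptance probabilities. Then $a_-\le\epsilon^d\|\alpha\|_1$ and $|a_+-a_-|\le4\delta\min\{a_-,1-a_-\}$.

The accepted values and the rejection event each contribute at most $16\delta^2a_-$ to the $\chi^2$ divergence. So we may take $\mathcal I=32\delta^2\epsilon^d\|\alpha\|_1$ for the interrupted record. The outputs of the original algorithm are then at total variation distance at most
$$\sqrt{T\mathcal I/2}+2(T/t+2t^2/J).$$
Letting $J\to\infty$ and then $t\to\infty$ gives (7). The theorem follows from (10) and $\ell\ge c\min\{n,\log(n/\varepsilon)\}$. ∎

## Appendix E. Proofs of Theorem 4.1 and Corollary 4.2

*Proof of Theorem 4.1(a).*

**The estimate.** Let $D_i=\#\{j:|y_i-y_j|\le2\epsilon_L\}$. Draw a Poisson$(T)$ number of independent pairs $(W,V)$ from $\lambda(dw)g(v|w)dv$. Give each pair to at most one index, choosing $i$ with probability $\mathbf 1\{|V-y_i|\le\epsilon_L\}/D_i$. These probabilities sum to at most 1: if $m$ indices are eligible, each of them has $D_i\ge m$. Set
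$$\widehat\nu_i=\frac{D_i}T\sum_{\text{pairs given to }i}K_L(V-y_i)\,\delta_W,\qquad\nu_i=F_i^L\lambda,$$
where $\delta_W$ is the point mass at $W$. By Poisson marking, the signed measures $\Delta_i=\widehat\nu_i-\nu_i$ are independent and centred. They satisfy
$$\mathbb E[\Delta_i(f)^2]\le v_i\,\nu_i(f^2),\qquad v_i=\frac{CD_i}{T\epsilon_L^d}.\tag{11}$$
Define
$$\widehat Z(f)=\int f(w_{1:n})\prod_ih_i(w_{i-1},w_i)\,\widehat\nu_i(dw_i),\qquad Z=\mathbb E\widehat Z(1).$$
The estimate is $\widehat Z(\varphi)/\widehat Z(1)$, or 0 if the denominator vanishes. It is computed by a forward recursion.

**The variance.** For $S\subset\{1,\dots,n\}$, let $p_S$ be the density of $w_S$ under $\eta_L$ relative to $\bigotimes_{i\in S}\nu_i$, and let $f_S=\mathbb E_{\eta_L}[f|w_S]$. By Lemma 3.1, the transition densities of $\eta_L$ relative to the $\nu_i$ are at most $\kappa^{1/2}eH\Lambda$. Hence $p_S\le C^{|S|}$. Expanding $\widehat\nu_i=\nu_i+\Delta_i$ gives
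$$\widehat Z(f)/Z-\eta_L(f)=\sum_{S\ne\emptyset}\Big(\bigotimes_{i\in S}\Delta_i\Big)(p_Sf_S).$$
The terms are orthogonal. Applying (11) one coordinate at a time,
$$\mathbb E\big[(\widehat Z(f)/Z-\eta_L(f))^2\big]\le\sum_{S\ne\emptyset}\|f_S\|_\infty^2\prod_{i\in S}Cv_i.\tag{12}$$

Take $f=\varphi-\eta_L(\varphi)$. Given $w_S$, the gaps between the indices of $S$ are independent Markov chains. In either time direction, their kernels from two starting points differ by a factor of at most $\kappa^2$. So they contract oscillations by $1-\kappa^{-2}$. The forward kernels of a gap do not involve its left endpoint, except as the starting point, and likewise for the backward kernels and the right endpoint.

Changing one coordinate of $w_S$ therefore changes $f_S$ by at most
$$2+4\sum_{k\ge1}(1-\kappa^{-2})^k\le4\kappa^2.$$
Since $f_S$ has mean zero, $\|f_S\|_\infty\le4\kappa^2|S|$.

For this $f$ and for $f=1$, the right side of (12) is thus at most $\exp\{CD/(T\epsilon_L^d)\}-1$. Taking $T$ to be a large constant times $D\varepsilon^{-2}\epsilon_L^{-d}$ makes it at most $\varepsilon^2/400$. By Chebyshev's inequality, with probability at least $0.95$,
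$$|\widehat Z(\varphi-\eta_L(\varphi))|\le\varepsilon Z/4\qquad\text{and}\qquad\widehat Z(1)\ge Z/2.$$
The estimate is then within $\varepsilon/2$ of $\eta_L(\varphi)$, and (6) completes the proof. ∎

*Proof of Theorem 4.1(b).* Take $\delta=4\varepsilon/n$ and $\omega=\delta^{1/s}$. In (9), put $c_z=1$ if $|\omega z-y_i|<\omega$ for some $i$. Put $c_z=-1$ on the translate of this set by $\lceil4/\omega\rceil e_1$. Then $\psi$ is supported in $[-8,8]^d$, $\psi(y_i)=1$ for all $i$, and $\int\psi^2\le C\min\{1,n\omega^d\}$.

Let the states be independent uniform signs, and let $g(v|w)=g^0(v)\{1+\tau w\delta\psi(v)\}$. For $\varphi=\sum_iw_i$ we have $\eta_\infty(\varphi)=4\tau\varepsilon$. By (7), the cost is at least $c\,\delta^{-2}\max\{1,\ n^{-1}\delta^{-d/s}\}$, which has the stated order. ∎

*Proof of Corollary 4.2.* The bound $|p_k|^2\le(2k+1)/2$ shows that $\|K^{(S)}\|_1$ and $\|K^{(S)}\|_\infty$ are at most $(S+1)^{2d}$. Redefine $K_l=K^{(S_l)}$. Then
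$$|F_i^l-F_i|\le\{1+(S_l+1)^{2d}\}H\varrho^{S_l},$$
so (2) holds for some $S_l=\mathcal O(l+1)$.

Lemma 3.2(b), (3) and (5) use only (2) and the facts that $K_l$ is bounded, is supported in $[-1,1]^d$ and has integral 1. By (5), one path now costs $\mathcal O(n(L+1)^{p+4d+1})$. Choose $L$ and the number of draws as in the proof of Theorem 3.4. ∎
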